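# The Markov dimension of isotropic Gaussian random fields on metric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolin, Simas and Wallin showed that, under a homogeneity condition on the metric, isotropy excludes the Markov property of order 1 on metric graphs that properly contain a cycle. We determine how far this extends when latent coordinates are allowed. The Markov dimension of a field is the least $m$ for which it is a coordinate of an $m$-variate Gaussian Markov random field of order 1, defined edge by edge. On these graphs, and for continuous strictly positive definite covariances, we find all isotropic fields of finite Markov dimension in the resistance and geodesic metrics. In the resistance metric, they are those whose covariance is a polynomial in the distance. Suitable affine covariances attain the smallest possible dimension, 2, on every such graph, while degree $k\ge2$ requires dimension of exact order $kN$ on the square lattice of side $2N$. In the geodesic metric, such fields exist if, and only if, the diameter is less than the girth and the graph has a single antipodal distance. We also obtain Markov approximation rates for exponential covariances.

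## 1. Introduction

Two properties are attractive in a Gaussian model for data on a road or river network. Isotropy, meaning that the covariance has the form $\rho(d(\cdot,\cdot))$ for a metric $d$, makes the model easy to interpret. A Markov property gives it a sparse graphical structure. Anderes et al. [1] constructed isotropic fields from completely monotone functions $\rho$, and Bolin and Simas [4] extended the construction to further graphs and metrics.

The two properties are in conflict. Improving on [6], Bolin et al. [7] proved that a field with a continuous strictly positive definite covariance cannot be both isotropic and Markov of order 1 if the graph properly contains a cycle and the metric satisfies a homogeneity condition. The geodesic metric satisfies this condition, and they conjectured that it is unnecessary for the resistance metric. They also proposed studying higher-order fields through vector-valued Markov fields of order 1.

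This raises the question of whether the conflict survives the passage to vector-valued fields. To use sparse methods, it is enough that the field is one coordinate of a Markov field with few coordinates. We call the least number of coordinates the *Markov dimension* $m(u)$ of the field $u$. Like derivatives, the latent coordinates may take different values on the edges that meet at a vertex.

Under the same assumptions on the graph and the covariance, but without homogeneity, we prove the following.

- In the resistance metric, $m(u)<\infty$ exactly when $\rho$ is a polynomial, and then $m(u)\ge\deg\rho+1$ (Theorem 1).
- The result of [7] does not extend to even one latent coordinate: every graph carries a bivariate Markov field whose first coordinate is isotropic in the resistance metric (Theorem 2).
- In the geodesic metric, finite dimension is possible only on an explicit class of graphs, on which we find all solutions (Theorem 3).
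- On square lattices of side $2N$, a polynomial of degree $k\geq2$ in the resistance metric has Markov dimension between $kN/6$ and $21kN$ (Theorem 4).
- On a fixed graph, the best $L_2$ error in approximating an exponential covariance with Markov dimension $m$ is $e^{-\Theta(m\log m)}$ in the resistance metric. In the geodesic metric it is of order $m^{-3/2}$, whenever that covariance is valid (Theorem 5).

On the line, the relation between finite-dimensional Markov representations, finite-rank cross-covariances and exponential polynomials is classical [13]. Rank conditions across cuts of finite graphs are studied in [9]. The closest work to Theorem 2 is [5], on the intrinsic field whose variogram is the resistance metric. It shows that the version pinned at a vertex, which is not isotropic, is Markov, and that the version with zero average is not. Up to scale, our field is a third version. It uses the canonical measure of Chinburg and Rumely [10] (see also [2]), and its Cameron–Martin norm is a continuous form of Bapat's formula for the inverse of a resistance matrix [3]. What is new in Theorem 2 is the bivariate Markov representation and its minimality.

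Section 2 contains the definitions. The classification is stated in Section 3 and proved in Section 4. Section 5 treats examples, lattices and approximation, and Section 6 lists some remaining questions.

## 2. Multivariate GMRFs and metrics on metric graphs

Throughout, $\Gamma$ is a compact connected metric graph with vertices $\mathcal V$, edges $\mathcal E$ and geodesic metric $d$. It *properly contains a cycle* if it contains a cycle and is not itself one. After inserting vertices of degree 2, we may assume that $\Gamma$ has Euclidean edges: there are no loops or multiple edges, and each edge $e=[0,l_e]$ is a shortest path.

A *segment* is a nondegenerate closed subinterval of an edge, and a *cell* is a product of two edges. A Gaussian random field (GRF) is always centered, with a continuous covariance function $r$. An *exponential polynomial* is a finite sum $\sum_\lambda p_\lambda(h)e^{\lambda h}$, with $\lambda\in\mathbb C$ and polynomials $p_\lambda$.

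### 2.1. Multivariate GMRFs

An *$m$-variate field* is a jointly Gaussian family $X=(X_e)_{e\in\mathcal E}$ of centered, mean-square continuous, $\mathbb R^m$-valued processes on the edges. It may be degenerate. We write $X(s)$ for the collection of the values at $s$ of all $X_e$ with $s\in e$, as is done for derivatives in [6, 7].

For $S\subset\Gamma$, let $H(S)\subset L_2(\Omega)$ be the closed span of the coordinates of $X(s)$, $s\in S$, and let $\mathcal F(S)$ be the completed $\sigma$-algebra that it generates. Intersecting over all $\varepsilon$-neighborhoods of $S$ gives $H_+(S)$ and $\mathcal F_+(S)$. We use the standard fact that $H_+(S)$ generates $\mathcal F_+(S)$ [14, Lemma 3.3].

**Definition 1.** The field $X$ is a *Gaussian Markov random field (GMRF) of order 1* if, for every open set $S$, the $\sigma$-algebras $\mathcal F_+(\overline S)$ and $\mathcal F_+(\Gamma\setminus S)$ are conditionally independent given $\mathcal F(\partial S)$.

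**Definition 2.** The *Markov dimension* $m(u)$ of a GRF $u$ is the least $m$ such that, on some subdivision of $\Gamma$, there is an $m$-variate GMRF of order 1 whose first coordinate has the law of $u$. If there is none, $m(u)=\infty$.

Thus $m(u)=1$ means that $u$ is Markov of order 1. A GMRF of order $p$ with mean-square continuous derivatives has $m(u)\le p$.

### 2.2. The resistance metric

Let $H^1(\Gamma)$ be the space of continuous functions whose edgewise weak derivative is in $L_2(\Gamma)$. The resistance metric of [1, 4] is the effective resistance
$$d_R(x,y)=\sup\Big\{(f(x)-f(y))^2: f\in H^1(\Gamma),\ \int_\Gamma (f')^2\le1\Big\}.$$
Fix a vertex $o$. By polarization,
$$r_o(x,y)=\tfrac12\big(d_R(x,o)+d_R(y,o)-d_R(x,y)\big)\tag{1}$$
is the reproducing kernel of $\{f\in H^1(\Gamma):f(o)=0\}$ with squared norm $\int (f')^2$.

Orient the edges. Let $\mathcal Z\subset L_2(\Gamma)$ be the space of circulations, that is, edgewise constant functions with equal inflow and outflow at each vertex. The derivatives $f'$ form the space $\mathcal Z^\perp$. Let $P$ be the orthogonal projection onto $\mathcal Z$, and set
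$$a_e=P1_e/l_e,\qquad c_e=\|a_e\|^2 .$$
For $z\in\mathcal Z$, $\langle a_e,z\rangle$ is the value of $z$ on $e$. Hence $c_e>0$ exactly when $e$ lies on a cycle. Moreover, if all edges at a vertex are oriented away from it, their vectors $a_e$ sum to zero.

If $\gamma$ is the signed indicator of a walk from $x$ to $y$, then $f(y)-f(x)=\langle f',\gamma\rangle$. So $d_R(x,y)=\|\gamma\|^2-\|P\gamma\|^2$, which in edge coordinates reads
$$d_R(x,y)=\begin{cases}|x-y|-c_e(x-y)^2&\text{on }e\times e,\\ \ell_{ee'}(x,y)-\|xa_e-ya_{e'}\|^2&\text{on }e\times e',\ e\ne e'.\end{cases}\tag{2}$$
Here $\ell_{ee'}$ is affine, and equals $x+y$ if $e$ and $e'$ start at the same vertex. It follows that

**(R)** $d_R(\cdot,y)$ is concave and nonconstant on every segment not containing $y$.

Indeed, its second derivative is $-2c_e$, and its slope is $\pm1$ if $c_e=0$.

## 3. Isotropic fields of finite Markov dimension

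We regard $\rho$ as a function on the set of values of the metric.

**Theorem 1.** *Let $\Gamma$ properly contain a cycle, and let $u$ have a continuous strictly positive definite covariance $\rho(d_R(\cdot,\cdot))$. Then $m(u)<\infty$ if, and only if, $\rho$ is a polynomial. If its degree is $k$, then*
$$k+1\le m(u)\le(2k+2)(|\mathcal E|+1).$$

Since $k\ge1$, we always have $m(u)\ge2$. For the covariances considered here, this special case is the conjecture in [7, Section 6]. The bound is attained on every graph.

**Theorem 2.** *Let $C>C_\Gamma:=\frac12\int_\Gamma(\partial_yd_R(o,y))^2\,dy$. Then $C-d_R$ is a strictly positive definite covariance, and the corresponding GRF $u$ is the first coordinate of a bivariate GMRF of order 1. If $\Gamma$ properly contains a cycle, then $m(u)=2$.*

By the Schur product theorem, $(C-d_R)^k$ is also strictly positive definite, so every degree occurs in Theorem 1.

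For the geodesic metric, let $g$ be the girth of $\Gamma$, which is the length of a shortest cycle, and let $\Delta=\max d$ be its diameter.

**Definition 3.** A number $D$ is an *antipodal distance* of $\Gamma$ if there are two disjoint segments, with arc length coordinates $x,y\in[-\varepsilon,\varepsilon]$, on which $d(x,y)=D-|x-y|$. The set of these numbers is denoted by $\mathcal A(\Gamma)$.

Lemma 6 below computes $\mathcal A(\Gamma)$ from the distances between vertices.

**Theorem 3.** *Let $\Gamma$ properly contain a cycle, and let $u$ have a continuous strictly positive definite covariance $\rho(d(\cdot,\cdot))$. Then $m(u)<\infty$ if, and only if, both of the following hold:*

*(i) $\mathcal A(\Gamma)=\{g/2\}$ and $\Delta<g$;*

*(ii) $\rho$ is the restriction of an exponential polynomial $\psi$ with $\psi(g-h)=\psi(h)$ for all $h$.*

*On every graph satisfying (i), the function $\rho(h)=e^{-\kappa h}+e^{-\kappa(g-h)}$ defines such a field for all sufficiently large $\kappa$.*

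**Remark 1.** A nonconstant completely monotone function on $[0,\infty)$ is not a polynomial on any interval, and its derivative at $g/2$ is negative. So on these graphs, all the models of [1, Theorem 1] have infinite Markov dimension. They include the exponential model and the Matérn models of smoothness at most $1/2$.

## 4. Additional results and the proofs of Theorems 1–3

### 4.1. Consequences of finite dimension

The *rank* of a kernel on $A\times B$ is the least $n$ for which it can be written there as $\sum_{i=1}^n\alpha_i(x)\beta_i(y)$. The rank is at most $n$ exactly when all determinants of order $n+1$ formed from the kernel vanish.

**Lemma 1.** *Let $m(u)\le m$. If $S$ is open and $\partial S$ consists of $b$ points, none a vertex of the subdivision in Definition 2, then $r$ has rank at most $bm$ on $S\times(\Gamma\setminus S)$. In particular, $r$ has rank at most $2m$ on $I\times J$ for any segments $I,J$ with disjoint interiors.*

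*Proof.* Let $\Pi$ be the projection onto $H(\partial S)$, a space of dimension at most $bm$. For $x\in S$ and $y\notin S$, conditional independence gives $r(x,y)=\mathbb E[\Pi u(x)\,\Pi u(y)]$. For the last claim, exhaust the interior of $I$ by intervals whose endpoints are not vertices, and pass to the limit in the determinants. ∎

The next lemma uses a standard smoothing argument for functional equations [12].

**Lemma 2.** *Let $q$ be a polynomial with $q_xq_y\ne0$ at $(x_0,y_0)$, and let $\rho$ be continuous near $h_0=q(x_0,y_0)$. If $\rho\circ q$ has finite rank near $(x_0,y_0)$, then $\rho$ is real analytic near $h_0$. If $q$ is affine, then $\rho$ agrees with an exponential polynomial near $h_0$.*

*Proof.* On a small rectangle where $q_xq_y\neq0$, write $\rho(q(x,y))=\sum_{i=1}^n\alpha_i(x)\beta_i(y)$ with $n$ minimal. The $\beta_i$ are continuous and linearly independent, so there are test functions $\chi_j$ with $\int\beta_i\chi_j=\delta_{ij}$. Then
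$$\alpha_j(x)=\int\rho(q(x,y))\chi_j(y)\,dy,$$
and the substitution $h=q(x,y)$ shows that $\alpha_j$ is smooth. Hence $\rho(q(\cdot,y_0))$ is smooth, and so is $\rho$ near $h_0$.

The $n+1$ functions $y\mapsto\partial_x^j(\rho\circ q)(x_0,y)$, $0\le j\le n$, lie in the span of the $\beta_i$ near $y_0$. They therefore satisfy a nontrivial linear relation. In the variable $h=q(x_0,y)$, this is a homogeneous linear differential equation for $\rho$ with analytic coefficients. Its leading coefficient is a nonzero constant times a power of $q_x$. If $q$ is affine, all coefficients are constant. ∎

The following argument is in the spirit of the restrictions on $\rho$ derived in [1, Section 5].

**Lemma 3.** *Let $\Gamma$ have a vertex $v$ of degree at least 3. If $\rho(d)$ or $\rho(d_R)$ is strictly positive definite and $\rho$ is $C^2$ on $[0,\varepsilon)$, then $\rho'(0)<0$.*

*Proof.* Otherwise, since $\rho\le\rho(0)$, we have $\rho(h)=\rho(0)-ah^2+o(h^2)$ with $a\ge0$. Take $x_1,x_2,x_3$ at geodesic distance $t$ from $v$ on different edges. In either metric, their distances to $v$ are $t+O(t^2)$ and their mutual distances are $2t+O(t^2)$. Thus
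$$\operatorname{Var}\big(u(x_1)+u(x_2)+u(x_3)-3u(v)\big)=-6at^2+o(t^2),$$
and $a=0$. Then $u$ has zero mean-square derivative and is constant on edges, a contradiction. ∎

### 4.2. Construction of Markov fields

Let $\mathcal H$ be the Cameron–Martin space of $u$. Let $f\mapsto\xi_f$ be the isometry from $\mathcal H$ onto the Gaussian space of $u$, so that $f(s)=\mathbb E[u(s)\xi_f]$.

Suppose that $X$ has first coordinate $u$ and that all its coordinates lie in this Gaussian space. Set
$$Xf(s)=\mathbb E[X(s)\xi_f],\qquad \mathcal N(K)=\{f\in\mathcal H: Xf=0\text{ on }K\}.$$
A subspace of $\mathcal H$ is *carried by* an open set $U$ if, for each of its elements $f$, $Xf$ vanishes outside a compact subset of $U$.

**Lemma 4.** *Suppose that, for every nonempty closed set $K$, $\mathcal N(K)$ is the closed span of mutually orthogonal subspaces, each carried by a component of $\Gamma\setminus K$. Then $X$ is a GMRF of order 1.*

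*Proof.* Let $S\ne\emptyset,\Gamma$ be open, and let $K=\partial S$. Each component of $\Gamma\setminus K$ lies in $S$ or in $\Gamma\setminus\overline S$. Group the subspaces accordingly, and let $H_1$ and $H_2$ be the closed spans of the corresponding variables $\xi_f$. Then $H(\Gamma)=H(K)\oplus H_1\oplus H_2$.

Each generator of $H_2$ is orthogonal to $X$ on a neighborhood of $\overline S$. Hence $H_+(\overline S)\subset H(K)\oplus H_1$, and likewise $H_+(\Gamma\setminus S)\subset H(K)\oplus H_2$. The claim follows because orthogonal Gaussian spaces are independent. ∎

We will twice use the following elementary fact.

**(D)** A dense subspace of a Hilbert space has dense intersection with every closed subspace of finite codimension.

**Lemma 5.** *Let $p$ be an even real polynomial of degree $n+2$, and let $\sigma>0$. Assume that the covariance of $u$ satisfies the following.*

*(a) On each cell $e\times e$, $r(x,y)=\rho_e(|x-y|)$, where $p(\partial)\rho_e=0$ and $\rho_e'(0)=-\sigma^2/2$.*

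*(b) On each other cell, $r$ is smooth and $p(\partial_x)r=0$.*

*For each edge $e$, let $B_e\supset e$ be a connected union of edges. If any two of the sets $B_e$ intersect, and each edge lies in at most $\nu$ of them, then $m(u)\le(n+2)(\nu+1)$.*

One may always take $B_e=\Gamma$ and $\nu=|\mathcal E|$.

*Proof. Step 1: $\mathcal H$ is a closed subspace of $H^1(\Gamma)$, with an equivalent norm.* The kernel $1+\sigma^2r_o$ reproduces $H^1(\Gamma)$ with squared norm $f(o)^2+\sigma^{-2}\int(f')^2$. By (a) and (2), the terms linear in $|x-y|$ cancel in $r-1-\sigma^2r_o$. This difference is therefore continuous on $\Gamma\times\Gamma$ and $C^2$ on each cell. So it belongs to $H^1(\Gamma)\otimes H^1(\Gamma)$ and defines a self-adjoint Hilbert–Schmidt operator $A$ on $H^1(\Gamma)$.

We have $\mathrm{Id}+A\ge0$, and $\mathcal H$ is the range of $(\mathrm{Id}+A)^{1/2}$ with the range norm. The claim follows from the compactness of $A$.

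*Step 2: local elements of $\mathcal H$.* By (a), $p(\partial)[\rho_e(|\cdot|)]=q_e(\partial)\delta_0$ as distributions, where $q_e$ is an even real polynomial. Its degree is exactly $n$, since $\rho_e'(0)\ne0$. Let $\varphi_{e,1},\dots,\varphi_{e,n}$ be a real basis of $\ker q_e(\partial)$. For an open interval $I\subset e$, set
$$L(I)=\Big\{f\in H_0^1(I):\int f\varphi_{e,j}=0\text{ for all }j\Big\},\qquad L_0(I)=L(I)\cap C_c^\infty(I),$$
with functions extended by zero to $\Gamma$. By (D), $L_0(I)$ is dense in $L(I)$.

By variation of constants, each $f\in L_0(I)$ equals $q_e(\partial)\chi$ for some $\chi\in C_c^\infty(I)$. Integration by parts, using (a) and (b), gives
$$f(y)=\int_I r(x,y)\,p(\partial)\chi(x)\,dx,\qquad y\in\Gamma.$$
So $f\in\mathcal H$ and $\xi_f=\int_I u\,p(\partial)\chi$. In particular, $f$ is orthogonal to every element of $\mathcal H$ that vanishes on $I$. By Step 1, we also have $L(I)\subset\mathcal H$.

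*Step 3: the Markov field.* Define
$$Z_e=\Big(u_e(0),\,u_e(l_e),\,\big(\textstyle\int_e\varphi_{e,j}u\big)_{j\le n}\Big),\qquad X_e(t)=\Big(u_e(t),\,\big(\textstyle\int_0^t\varphi_{e,j}u_e\big)_{j\le n},\,(Z_{e'})_{e':\,e\subset B_{e'}}\Big).$$
After padding with zeros, $X$ has at most $1+n+(n+2)\nu$ coordinates.

Let $K$ be closed and nonempty, and call $e$ *marked* if $B_e$ meets $K$. Consider the spaces $L_0(I)$, where $I$ is a component of $\operatorname{int}(e)\setminus K$ for a marked edge $e$, and the space
$$\mathcal N_0=\{f\in\mathcal H:f=0\text{ on all marked edges}\}.$$
These spaces are mutually orthogonal by Step 2, and $L_0(I)$ is carried by $I$.

For $f\in\mathcal N_0$, the function $Xf$ vanishes outside the union of the sets $B_e$ with $e$ unmarked. This union is compact and disjoint from $K$. It is connected because the sets intersect pairwise. Thus $\mathcal N_0$ is either zero or carried by one component of $\Gamma\setminus K$.

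Finally, let $f\in\mathcal N(K)$. If $e$ is marked, then $Z_e$ is part of $X(s)$ for some $s\in K$. So $f_e(t)$ and all the integrals $\int_0^t\varphi_{e,j}f_e$ vanish at the endpoints of $e$ and on $K\cap e$. Hence $f1_I\in L(I)$ for each of the intervals $I$ above. The series $\sum_If1_I$ converges in $H^1(\Gamma)$, and $f-\sum_If1_I\in\mathcal N_0$. Lemma 4 now applies. ∎

### 4.3. The resistance metric

*Proof of Theorem 1.* Suppose first that $\rho$ is a polynomial of degree $k$. Strict positive definiteness gives $k\ge1$. By (2) and Lemma 3, Lemma 5 applies with $p(z)=z^{2k+2}$, which gives the upper bound.

For the lower bound, take an edge $e$ on a cycle. On two adjacent segments of $e$, the covariance is $\rho_e(x+y)$, where $\rho_e(h)=\rho(h-c_eh^2)$ has degree $2k$. Its translates span a space of dimension $2k+1$. Lemma 1 gives $2m(u)\ge2k+1$, so $m(u)\ge k+1$.

Now assume only that $m(u)<\infty$. We show that $\rho$ is analytic on $(0,\max d_R)$ and a polynomial near $0$, which completes the proof.

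*Step 1: analyticity.* Fix $0<h<\max d_R$. By (R), there is a point $x\notin\mathcal V$ such that $\max d_R(x,\cdot)>h$ and $d_R(x,v)\ne h$ for every vertex $v$. Let $y$ be a boundary point of $\{d_R(x,\cdot)>h\}$. Then $d_R(x,y)=h$, so $y\ne x$ and $y\notin\mathcal V$. Near $(x,y)$, the metric is a polynomial $q$.

We have $q_y\ne0$ at $(x,y)$, since otherwise concavity would make $y$ a local maximum of $d_R(x,\cdot)$. The level set $\{q=h\}$ is thus locally a graph over the first coordinate. If $q_x$ vanished along it, then $d_R(\cdot,y)$ would be locally constant, contrary to (R). So the level set contains a point with $q_xq_y\ne0$, and Lemmas 1 and 2 show that $\rho$ is analytic near $h$.

*Step 2: a cell at a branch point.* Choose a vertex $v$ of degree at least 3 on a cycle, and an edge $e$ of that cycle at $v$. Orient all edges at $v$ away from $v$, and put $c=c_e>0$. The numbers $-\langle a_e,a_{e'}\rangle$, over the other edges $e'$ at $v$, sum to $c$. There are at least two of them, so we can choose $e'$ with
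$$b:=-\langle a_e,a_{e'}\rangle\ne c .$$

By Lemmas 1 and 2 applied within $e$, the function $\rho(h-ch^2)$ is an exponential polynomial on $(0,l_e)$. Since $1-4c(h-ch^2)=(1-2ch)^2$, for small $s\ge0$ we can write
$$\rho(s)=G\big(\sqrt{1-4cs}\big),\qquad G(w)=\sum_\lambda p_\lambda(w)e^{\lambda w},\tag{3}$$
with distinct $\lambda$. It suffices to show that $G$ is an even polynomial.

On $e\times e'$, put $z=1-2cx$. By (2),
$$1-4c\,d_R(x,y)=(z-2by)^2+R(y),\qquad R(y)=4(b-c)y+4(cc_{e'}-b^2)y^2 .$$
For complex $|z|>1/2$ and $|y|<\eta$, with $\eta$ small, define $w$ and $\theta$ by
$$w(z,y)=(z-2by)\sqrt{1+R(y)/(z-2by)^2}=z-2by+\theta(z,y),$$
using the principal square root. The function $\theta$ is holomorphic and vanishes at $z=\infty$. Its Laurent coefficients in $z$ are polynomials in $y$, and
$$\theta(z,0)=0,\qquad\partial_y\theta(z,0)=2(b-c)/z\ne0.\tag{4}$$

*Step 3: separating the exponentials.* By Lemma 1, $G(w(z,y))$ has finite rank on a real rectangle with a corner at $(1,0)$. The identity theorem, applied to the determinants, extends this to the whole complex domain. So there are points $y_1,\dots,y_n$ and functions $\beta_i$ such that
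$$G(w(z,y))=\sum_{i=1}^n\beta_i(y)\,G(w(z,y_i)).$$
Write $G(w)=\sum_\lambda e^{\lambda z}e^{-2b\lambda y}\Phi_\lambda(z,y)$, where $\Phi_\lambda=p_\lambda(w)e^{\lambda\theta}$ is meromorphic at $z=\infty$.

Distinct exponentials $e^{\lambda z}$ are linearly independent over the functions meromorphic at $\infty$. To see this, normalize one term of a shortest relation to be 1 and differentiate. Each remaining coefficient must then be a nonzero multiple of a nonconstant exponential, which is impossible. Consequently,
$$\Phi_\lambda(z,y)=\sum_{i=1}^ne^{2b\lambda(y-y_i)}\beta_i(y)\,\Phi_\lambda(z,y_i)\qquad\text{for each }\lambda .$$
The Laurent coefficients of $\Phi_\lambda$ in $z$ are polynomials in $y$. By this identity they span a finite-dimensional space, so their degrees are bounded. Hence $\Phi_\lambda(z,\cdot)$ is a polynomial for each $z$.

*Step 4: conclusion.* Suppose that $p_\lambda\ne0$ for some $\lambda\ne0$, and fix $z$ with $p_\lambda(z)\ne0$. Then both $\theta$ and $e^{\lambda\theta}=\Phi_\lambda/p_\lambda(w)$ are algebraic functions of $y$ near $0$. By (4), $\theta$ is locally invertible, so the exponential function would be algebraic. This contradiction shows that $G$ is a polynomial.

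Write $G(w)=G_0(w^2)+wG_1(w^2)$, and suppose that $G_1\ne0$. For large $z$, the function $w(z,\cdot)$ is then rational. Its square is a polynomial of degree at most 2, so it is affine. Comparing the coefficients of $y^2$ and using (4), we get
$$4cc_{e'}=\big(-2b+2(b-c)/z\big)^2$$
for all large $z$. This is impossible since $b\ne c$. Thus $G$ is even, and (3) gives $\rho(s)=G_0(1-4cs)$. ∎

*Proof of Theorem 2.* Write $d_x=d_R(x,\cdot)$. The reproducing property of (1) shows that
$$\mu(f)=f(x)+\tfrac12\int_\Gamma d_x'f',\qquad f\in H^1(\Gamma),$$
does not depend on $x$. Taking $x=o$ and integrating by parts with (2), we obtain
$$\mu(f)=\sum_{v\in\mathcal V}\mu_vf(v)+\sum_{e\in\mathcal E}c_e\int_ef$$
for some constants $\mu_v$. This is the canonical measure of [10].

Clearly $\mu(1)=1$. The expression $\mu(d_y)=d_R(x,y)+\frac12\int d_x'd_y'$ is symmetric in $x$ and $y$, so $\mu(d_y)=\mu(d_o)=C_\Gamma$ for all $y$. Equip $H^1(\Gamma)$ with the equivalent inner product
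$$\langle f_1,f_2\rangle_{\mathcal H}=\frac12\int_\Gamma f_1'f_2'+\frac{\mu(f_1)\mu(f_2)}{C-C_\Gamma}.\tag{5}$$
Then $\langle C-d_x,f\rangle_{\mathcal H}=f(x)$. Hence $C-d_R$ is a covariance with Cameron–Martin space $H^1(\Gamma)$. It is strictly positive definite because point evaluations are linearly independent on this space.

The only nonlocal term in (5) involves $\mu$, and the second coordinate will accumulate it along a tree. Choose a spanning tree $T$, orient its edges towards $o$, and orient the other edges arbitrarily. Define $Yf$ by
$$Y_ef(t)=Y_ef(0)+c_e\int_0^tf_e,\qquad Y_ef(0)=\begin{cases}0,&e\notin T,\\ \mu_vf(v)+\sum_{e'\to v}Y_{e'}f(l_{e'}),&e\in T\text{ starts at }v,\end{cases}\tag{6}$$
where $e'\to v$ means that $e'$ ends at $v$. These equations determine $Yf$ uniquely, starting from the leaves of $T$. Summing them gives
$$\mu(f)=\mu_of(o)+\sum_{e'\to o}Y_{e'}f(l_{e'}).\tag{7}$$
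Let $X=(u,Yu)$, so that $Xf=(f,Yf)$. We verify the hypothesis of Lemma 4.

Let $U$ be a component of $\Gamma\setminus K$. Its boundary is a finite subset of $K$. Let $H_0^1(U)$ consist of the functions in $H^1(\Gamma)$ that vanish outside $U$, and let
$$M_U=\{f\in H_0^1(U):Yf=0\text{ outside }U\}.$$
The set $\Gamma\setminus U$ meets each edge in finitely many intervals or points, and $Y_ef$ is constant on each of these for $f\in H_0^1(U)$. So $M_U$ is closed and has finite codimension in $H_0^1(U)$.

By (D), the functions in $M_U$ with compact support in $U$ form a dense subspace $M_U^0$. For such a function, $Y_ef$ is constant, and hence zero, near each point of $\partial U$. Thus $M_U^0$ is carried by $U$. By (7), $\mu$ vanishes on $M_U$ unless $o\in U$. It follows from (5) that the spaces $M_U^0$ are mutually orthogonal.

Finally, let $f\in\mathcal N(K)$. Since $Xf$ vanishes on $\partial U$, the pair $(1_Uf,1_UYf)$ satisfies (6). By uniqueness, $Y(1_Uf)=1_UYf$, so $1_Uf\in M_U$. Since $f=\sum_U1_Uf$ in $H^1(\Gamma)$, Lemma 4 applies. The last claim of the theorem follows from Theorem 1. ∎

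### 4.4. The geodesic metric

For distinct edges $e$ and $e'$, with endpoints $a,b$ and $a',b'$, define $D_1$ and $D_2$ by
$$2D_1=l_e+l_{e'}+d(a,a')+d(b,b'),\qquad 2D_2=l_e+l_{e'}+d(a,b')+d(b,a').$$

**Lemma 6.** *The set $\mathcal A(\Gamma)$ consists of the numbers $\min(D_1,D_2)$, over the pairs of distinct edges with $D_1\ne D_2$. If $\Gamma$ has a cycle, its least element is $g/2$. Moreover, $\Gamma$ has a subdivision such that, on each off-diagonal cell, $d$ is either affine with slopes $\pm1$, or equal to $D-|x\pm y-t|$ for some $D\in\mathcal A(\Gamma)$ and $t\in\mathbb R$.*

*Proof.* A path from $e$ to $e'$ passes through an endpoint of each. So on $e\times e'$, the distance is the minimum of four affine functions with gradients $(\pm1,\pm1)$. Pairing opposite gradients gives $d=\min(d_1,d_2)$, where
$$d_1=D_1-|x+y-t_1|,\qquad d_2=D_2-|x-y-t_2|.$$
The set $\{d_1=d_2\}$ lies in finitely many lines parallel to the axes. On each open rectangle cut out by these lines, one of $d_1,d_2$ is strictly smaller throughout. Inserting vertices at the positions of all these lines gives the required subdivision.

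The antipodal distances are the values of $d$ on the diagonal creases that occur inside these rectangles. On a crease of $d_1$ we have $D_1=d_1<d_2\le D_2$, and similarly for $d_2$. Conversely, if no crease occurs in $e\times e'$, then $d$ is affine on each rectangle. Its mixed difference over the four corners of the cell, which equals $2(D_1-D_2)$, is then zero.

A shortest cycle is isometrically embedded, so $g/2\in\mathcal A(\Gamma)$. The midpoints of the segments in Definition 3 are joined by two different shortest paths. Their union contains a cycle, so $2D\ge g$. ∎

*Proof of Theorem 3.* Assume that $m(u)<\infty$. For $0<h<\Delta$, take two points at distance $h$, neither a vertex, in the interior of a shortest path of length $\Delta$. Near them $d=h+x+y$ in suitable coordinates. By Lemmas 1 and 2, $\rho$ is an exponential polynomial near $h$. It therefore agrees on $[0,\Delta]$ with a single exponential polynomial $\psi$.

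For $D\in\mathcal A(\Gamma)$, the same lemmas show that $z\mapsto\psi(D-|z|)$ is analytic at $0$. Hence
$$\psi(D-z)=\psi(D+z)\qquad\text{for all }z.$$
Taking $D=g/2$ gives (ii).

Strict positive definiteness implies that $\psi(h)<\psi(0)$ for $0<h\le\Delta$. Since $\psi(g)=\psi(0)$, we get $\Delta<g$. If there were a second antipodal distance $D$, then $g/2<D\le\Delta<g$. The two symmetries would give $\psi$ the period $2D-g\in(0,\Delta)$, a contradiction. This proves (i).

Conversely, assume (i) and (ii), and use the subdivision of Lemma 6. Since $\psi(g/2-|z|)=\psi(g/2-z)$, the covariance on each off-diagonal cell has the form $\psi(t\pm x\pm y)$. By Lemma 3, $\psi'(0)<0$. So Lemma 5 applies with any nonzero even real polynomial $p$ such that $p(\partial)\psi=0$.

It remains to prove existence under (i). Let $\psi(h)=e^{-\kappa h}+e^{-\kappa(g-h)}$, $r=\psi(d)$ and $\sigma^2=-2\psi'(0)>0$. On the same subdivision,
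$$(\kappa^2-\partial_y^2)\,r(x,\cdot)=\sigma^2\delta_x$$
in the interior of each edge. Let $G_e$ be the Dirichlet Green function of $\kappa^2-\partial^2$ on $e$, extended by zero. Let $\phi_v$ solve $\phi''=\kappa^2\phi$ on each edge, with value 1 at $v$ and 0 at the other vertices. The kernel $r-\sigma^2\sum_eG_e$ solves the homogeneous equation in each variable, so
$$r(x,y)=\sigma^2\sum_eG_e(x,y)+\sum_{v,v'}\phi_v(x)\,r(v,v')\,\phi_{v'}(y).$$
This is a bridge decomposition of the kind used for Whittle–Matérn fields in [8]. Each $G_e$ is strictly positive definite in the interior of $e$. So $r$ is strictly positive definite as soon as the matrix $(r(v,v'))_{v,v'}$ is. Since $\Delta<g$, this matrix tends to the identity as $\kappa\to\infty$. ∎

## 5. Examples and consequences

### 5.1. Graphs satisfying the geodesic criterion

A cycle of length $g$ with one pendant edge of length $l$ has $\mathcal A(\Gamma)=\{g/2\}$ and $\Delta=g/2+l$. It satisfies condition (i) of Theorem 3 exactly when $l<g/2$.

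Next, suppose that all edges have length 1 and that any two vertices are at distance at most $g/2$. Suppose also that $g$ is odd or that the graph is bipartite. If the sums $d(a,a')+d(b,b')$ and $d(a,b')+d(b,a')$ differ, the smaller is at most $g-2$. Indeed, both are at most $g-1$ in the first case, and in the second they are at most $g$ and have the same parity. Lemma 6 gives $\mathcal A(\Gamma)=\{g/2\}$, and $\Delta\le g/2+1<g$. So (i) holds for complete graphs and complete bipartite graphs containing a cycle, for the Petersen graph, and for incidence graphs of finite projective planes.

In contrast, (i) fails for all three graphs in [7, Figure 1]. The two joined cycles and the lattice have $\Delta\ge g$. A unit square with a diagonal of length $l<2$ has both $1+l/2$ and $2$ as antipodal distances. On these graphs, the result of [7] for the geodesic metric holds with any finite number of latent coordinates.

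### 5.2. Polynomial covariances on regular lattices

Let $\Gamma_N$ be the square lattice with $(2N+1)^2$ vertices and unit edges. On large lattices, only affine functions of $d_R$ can have a small Markov dimension.

**Theorem 4.** *Let $u$ have a strictly positive definite covariance $\rho(d_R)$ on $\Gamma_N$, where $N\ge1$ and $\rho$ is a polynomial of degree $k\ge2$. Then*
$$kN/6\le m(u)\le21\,kN.$$

The lower bound combines reflection positivity with a column-by-column continuation of harmonic functions, a device familiar from inverse problems for resistor networks [11].

*Proof.* For the upper bound, let $B_e$ be the union of the row and the column through the left or lower endpoint of $e$. Lemma 5 applies with $n=2k$ and $\nu=4N+2$. It gives $m(u)\le(2k+2)(4N+3)\le21kN$.

For the lower bound, number the rows $1,\dots,2N+1$ and the columns $0,\dots,2N$. Let $e_{ij}$ be the edge in row $i$ from column $j-1$ to column $j$, and put
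$$E_0=\{e_{ij}:1\le j\le N,\ j<i\le2N+1-j\}.$$
This set has $N^2$ elements. Let $e^*$ denote the reflection of the oriented edge $e$ in column $N$.

*Step 1: a Gram matrix.* Let $\phi$ be the GRF with covariance $r_o$, where $o$ is in column $N$. Its vertex values form the discrete Gaussian free field. Given column $N$, the two halves are independent, and their conditional means are the discrete harmonic extensions of that column.

Let $\zeta_e$ be the conditional mean of the increment $\nabla_e\phi$ along $e$. For $e,f\in E_0$, reflection symmetry gives
$$T_{ef}:=\mathbb E[\zeta_e\zeta_f]=\mathbb E[\nabla_e\phi\,\nabla_{f^*}\phi]=\langle1_e-P1_e,1_{f^*}\rangle=-\langle a_e,a_{f^*}\rangle .$$

*Step 2: the matrix $(T_{ef}^2)$ is positive definite.* It is the Gram matrix of the tensors $\zeta_e\otimes\zeta_e$, so we show that these are linearly independent.

Let $h_j$ be column $j$ of the harmonic extension, and let $L$ be the graph Laplacian of a path with $2N+1$ vertices. Harmonicity means that
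$$h_1-h_0=Lh_0,\qquad h_{j+1}-h_j=h_j-h_{j-1}+Lh_j\quad(1\le j<N).$$
Thus $h_j-h_{j-1}=Q_j(L)h_0$, where $Q_j$ is monic of degree $j$ and $Q_j(0)=0$. The recursion can be started from any $h_0$. Since column $N$ has a nondegenerate law modulo constants, so does $h_0$. We may therefore identify $\zeta_{e_{ij}}$ with row $i$ of $Q_j(L)$.

This row is supported in $[i-j,i+j]$ and equals $(-1)^j$ at both ends. Its tensor square has entry 1 in position $(i-j,i+j)$. For any other $e_{i'j'}\in E_0$ with $j'\le j$, that entry is 0. Considering a term with maximal $j$ in a linear relation proves independence.

*Step 3: the rank across the middle.* Let $M_{\alpha\beta}(e,f)$ be the coefficient of $x^\alpha y^\beta$ in the covariance on $e\times f^*$, for $e,f\in E_0$ and $0\le\alpha,\beta\le2k$. Apply Lemma 1 to the part of $\Gamma_N$ to the left of a generic vertical line between columns $N-1$ and $N$. Since monomials on edges are linearly independent, the block matrix $M=(M_{\alpha\beta})$ has rank at most $(2N+1)m(u)$.

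The blocks with $\alpha+\beta>2k$ vanish, so
$$\operatorname{rank}M\ge\sum_\alpha\operatorname{rank}M_{\alpha,2k-\alpha}.$$
By (2), the part of degree $2k$ of the covariance is a fixed nonzero multiple of $(c_ex^2+2T_{ef}xy+c_fy^2)^k$. Up to this multiple,
$$M_{\alpha,2k-\alpha}(e,f)=c_e^{\alpha/2}c_f^{k-\alpha/2}\sum_{l\ge0}\gamma_{\alpha l}\Big(\frac{T_{ef}}{\sqrt{c_ec_f}}\Big)^{l},$$
where $\gamma_{\alpha l}\ge0$, and $\gamma_{\alpha2}>0$ for $\alpha=2,4,\dots,2k-2$. Each term of the sum is a positive semidefinite matrix by the Schur product theorem. By Step 2, these $k-1$ blocks therefore have rank $N^2$. Hence
$$m(u)\ge\frac{(k-1)N^2}{2N+1}\ge\frac{kN}{6}.\qquad∎$$

### 5.3. Approximation of exponential covariances

Let $\varepsilon_m(r)$ be the infimum of $\|r-\tilde r\|_{L_2(\Gamma\times\Gamma)}$ over the covariances $\tilde r$ of all GRFs, isotropic or not, of Markov dimension at most $m$.

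**Theorem 5.** *Let $\Gamma$ properly contain a cycle, and let $\kappa>0$. There are constants $c,C>0$, depending on $\Gamma$ and $\kappa$, such that the following hold for all large $m$.*

*(i) We have $e^{-Cm\log m}\le\varepsilon_m(e^{-\kappa d_R})\le e^{-cm\log m}$, and the upper bound is achieved by isotropic fields.*

*(ii) If $e^{-\kappa d}$ is a covariance on $\Gamma$, then $cm^{-3/2}\le\varepsilon_m(e^{-\kappa d})\le Cm^{-3/2}$.*

The assumption in (ii) holds for 1-sums of cycles and trees [1, Theorem 1], including the two-cycle example in [7].

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $r$ on a product of two segments with disjoint interiors. Lemma 1 and the Eckart–Young theorem give
$$\varepsilon_m(r)^2\ge\sum_{j>2m}s_j^2.\tag{8}$$

(i) Take an edge $e$ on a cycle, and let $x,y\in[0,l_e/2]$ be measured in opposite directions from its midpoint. By (2), $r=\alpha(x)\alpha(y)e^{\gamma xy}$, where $\gamma=2\kappa c_e>0$ and $\alpha$ is continuous and positive. As a positive semidefinite kernel, $e^{\gamma xy}$ dominates
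$$\frac{\min(1,\gamma)^j}{j!}\sum_{i<j}x^iy^i .$$
Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree less than $j$ are at most $e^{O(j)}$ times its $L_2[0,l_e/2]$ norm. So the least eigenvalue of the Gram matrix of $1,x,\dots,x^{j-1}$ is at least $e^{-O(j)}$. Hence $s_j\ge e^{-O(j)}/j!$, and (8) gives the lower bound.

For the upper bound, fix $C_0>C_\Gamma$ and truncate
$$e^{-\kappa d_R}=e^{-\kappa C_0}\sum_{i\ge0}\frac{\kappa^i}{i!}(C_0-d_R)^i$$
after degree $k\ge1$. The result is strictly positive definite by Theorem 2. Since $|C_0-d_R|\le C_0$, its uniform error is at most $(\kappa C_0)^{k+1}/(k+1)!$. By Theorem 1, we may take $k=\lfloor m/(2|\mathcal E|+2)\rfloor-1$.

(ii) Take the segments of Definition 3 with $D=g/2$. The integral operator $A$ with kernel $r=e^{-\kappa D}e^{\kappa|x-y|}$ satisfies
$$A(\chi''-\kappa^2\chi)=2\kappa e^{-\kappa D}\chi,\qquad\chi\in C_c^\infty(-\varepsilon,\varepsilon).$$
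On the span of $j$ disjoint translates of a fixed bump function, rescaled to width of order $1/j$, we have $\|\chi''-\kappa^2\chi\|\le Cj^2\|\chi\|$. Thus $s_j\ge cj^{-2}$, and (8) gives the lower bound.

For the upper bound, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $r$ on $L_2(\Gamma)$. Since $\mathbb E(u(x)-u(y))^2\le2\kappa d(x,y)$, approximation by step functions gives $\sum_{j>n}\lambda_j\le C/n$. Hence $\lambda_j=O(j^{-2})$.

Truncating the Karhunen–Loève expansion after $m-1$ terms therefore gives a covariance error $O(m^{-3/2})$. The truncated field, together with its $m-1$ random coefficients as constant coordinates, is an $m$-variate GMRF of order 1, since its value at any point determines it. ∎

## 6. Discussion

With latent coordinates, the two metrics behave very differently. In the resistance metric, one extra coordinate reconciles isotropy with the Markov property on every graph. In the geodesic metric, no finite number suffices unless the graph satisfies condition (i) of Theorem 3. Moreover, the proof of Theorem 5(ii) shows that Markov approximations of the geodesic exponential covariance converge no faster than low-rank ones.

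The bivariate model has limited flexibility, since its correlation $1-d_R/C$ requires $C>C_\Gamma$. Higher degrees allow shorter correlation ranges, and Theorem 4 gives their cost on lattices.

Three questions remain. We have not determined the exact Markov dimension of polynomial covariances of degree at least 2, nor its order on general graphs. We do not have a structural description of all graphs satisfying condition (i), although Lemma 6 makes it easy to check. Finally, the proof of Theorem 1 uses that $d_R$ is piecewise quadratic, so the corresponding classification for the Whittle–Matérn metrics of [4] is not covered.
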